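\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
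\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bkappa}{\bm{\kappa}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bzeta}{\bm{\zeta}}

\title{\textbf{Maximal Certifiable Safe Sets from Reduced-Order Models\\ for Convex Obstacles and Scalar Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced-order model can supply safe commands to a complex system whose tracking controller is known only through a simulation function. Existing results give sufficient conditions for this transfer of safety, typically under a gain condition. We determine exactly how much safety can be transferred. We assume a bound on the tracking error that decays exponentially under constant commands and is Lipschitz in the command. For a convex obstacle with unrestricted commands, and for a scalar constraint with commands in an interval, we find the largest set that can be kept safe for all full-order models obeying the bound, together with the least restrictive sampled safety filter. No gain condition is needed. Outside this set, a single full-order model defeats every command signal. With unrestricted commands, the set is determined by a constant-command prediction over an explicit finite horizon. With a single command, our result removes the gain condition from the theorem of Cohen, Csomay-Shanklin, Compton, Molnar, and Ames, and replaces their invariant set by the best one their hypotheses allow.
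\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) \cite{AmesTAC17} reduce safety to a pointwise inequality, but they are hard to find for high-dimensional systems. One remedy is to enforce the inequality on a reduced-order model (ROM) and let a tracking controller carry the resulting commands to the full-order model (FOM) \cite{MolnarRAL22,MolnarACC23}. Cohen, Csomay-Shanklin, Compton, Molnar, and Ames \cite{Cohen24} gave a general form of this argument using simulation functions \cite{Girard09}. They proved that an inflated safe set is forward invariant when the tracking rate $\lambda$ sufficiently exceeds the barrier rate $\alpha$. Their theorem leaves open whether this gain condition is needed and how far the invariant set is from the best possible. Moreover, its simulation function belongs to one reduced-order controller, so it does not say what could be gained by commanding the same tracker differently.

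Later work has extended the argument in several directions. In \cite{Compton24}, a margin in the CBF inequality is computed from rollouts of the FOM. In \cite{Liu25}, monotone tracking is weakened to recurrence, and in \cite{Ames26} the composite barrier is derived from a categorical composition theorem. The tracking-based guarantees in these papers still require tracking to be faster than the barrier rate. Nonlinear margins that solve a scalar differential equation are constructed in \cite{Bousias26}, and are minimal among the solutions of the corresponding differential inequality. Certificates for frozen inputs are used in \cite{DiGregorio26} under sufficient timescale separation, and error bounds are propagated within reduced-order predictive control in \cite{Pabon26}. These are sufficient conditions. To our knowledge, none identifies the states that no choice of commands can protect.

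Our construction draws on older ideas as well. Testing a command by predicting the effect of holding it is the principle of reference governors \cite{Garone17,Freire26}, and it is related to backup and predictive CBFs \cite{Chen21,Breeden22}. For velocity commands, the test becomes a velocity obstacle \cite{Fiorini98}. Gal, Shiller, and Rimon \cite{Gal09,Shiller10} proposed truncating velocity obstacles near the inevitable collision states \cite{Fraichard04}, using a horizon computed numerically for each obstacle from known dynamics. Our converse uses a disturbance that cancels the effect of the control, in the spirit of Pontryagin's method for pursuit games \cite{Pontryagin67}.

In this paper, we solve the transfer problem exactly for simulation functions that decay exponentially under each constant command and are Lipschitz in the command. Theorem~\ref{thm:main} covers a convex obstacle in any dimension with unrestricted commands, and a scalar constraint with commands in an interval. It gives a barrier function and a safety filter that work with arbitrary update times and no gain condition. It also shows that every state and every command they reject is unsafe for some FOM with the same constants, whatever is commanded afterwards. The key observation is that such a simulation function hides a dead time $\tau$. The tracker may cancel all commands for any time shorter than $\tau$, while one well-chosen command prevents every collision that is not already possible within time $\tau$.

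Our results improve on \cite{Cohen24} as follows. Its hypotheses are the case of a single command. In that case, Corollary~\ref{cor:fixed} removes the gain condition, enlarges the invariant set, lowers the inflation whenever there is a residual tracking error, and shows that no further improvement is possible. With many commands, Theorem~\ref{thm:main} is optimal over all reduced-order controllers, including dynamic ones. For velocity commands, Corollary~\ref{cor:many} extends the characterization to several convex obstacles that are far enough apart. Throughout, optimality refers to the class of all FOMs that share the given constants.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textbf{Notation:} We write $s_+=\max\{s,0\}$ and set $\infty\cdot0=0$. Norms are Euclidean or induced, and $\Ball(\bz,R)$ is a closed ball. For an open set $\mc{O}\subset\R^p$, the signed distance is $\sd(\bz)=\operatorname{dist}(\bz,\mc{O})-\operatorname{dist}(\bz,\R^p\setminus\mc{O})$. Thus, for $R\geq0$, we have $\sd(\bz)\geq R$ if and only if $\Ball(\bz,R)$ misses $\mc{O}$. The support function of $\mc{O}$ is $s_{\mc{O}}(\bn)=\sup_{\bz\in\mc{O}}\bn\cdot\bz$, and $\mc{N}$ is the set of unit vectors at which it is finite.
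\vspace{0.1cm}

\noindent\textbf{Safety:} A set is forward invariant if trajectories that start in it stay in it. All statements about trajectories refer to their maximal interval of existence. Following \cite{Cohen24}, consider a locally Lipschitz FOM:
\begin{equation}\label{eq:fom}
\dot{\bx}=\bF(\bx,\bu),\qquad \bx\in\R^N,
\end{equation}
with a differentiable state projection $\by=\bpi(\bx)$ and a control projection $\bv=\bpsi(\bx)$. The ROM is:
\begin{equation}\label{eq:rom}
\dot{\by}=\bff(\by)+\bg(\by)\bv+\bd,
\end{equation}
where $\bff$ and $\bg$ are locally Lipschitz and $\bd$ is the discrepancy that makes \eqref{eq:rom} hold along \eqref{eq:fom}. Apart from the gain condition, the hypotheses of \cite{Cohen24} are as follows.

\begin{assumption}\label{as:source}
There are constants $\alpha,\varepsilon,\sigma,\rho,\lambda>0$, $\iota,\delta\geq0$, and $\beta>\iota/\lambda$ with the following properties. A $C^1$ function $h$ and a locally Lipschitz controller $\bkappa$ satisfy, for all $\by$:
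\begin{equation}\label{eq:issf}
L_{\bff}h+L_{\bg}h\,\bkappa>-\alpha h+\tfrac{1}{\varepsilon}\|L_{\bg}h\|^2+\tfrac{1}{\sigma}\|\nabla h\|^2 .
\end{equation}
Under a locally Lipschitz interface $\bu=\bk(\bx)$, a $C^1$ function $V$ on an open set $\mc{D}$ satisfies:
\begin{equation}\label{eq:V}
V(\bx)\geq\rho\|\bpsi(\bx)-\bkappa(\bpi(\bx))\|^2,\qquad \dot V\leq-\lambda V+\iota .
\end{equation}
The set $\Omega_\beta=\{\bx\in\mc{D}:V(\bx)\leq\beta\}$ is closed\footnote{We make explicit the regularity needed to apply Nagumo's Theorem in \cite{Cohen24}.} in $\R^N$, and $\|\bd\|\leq\delta$ on it.
\end{assumption}

\begin{theorem}[{\cite[Thm.~2]{Cohen24}}]\label{thm:source}
Let Assumption~\ref{as:source} hold, let $\mu>0$, and put $c_\mu=\frac1\alpha\big(\frac{\sigma\delta^2}{4}+\frac{\iota}{\mu}\big)$. If:
\begin{equation}\label{eq:gain}
\lambda\geq\alpha+\frac{\varepsilon\mu}{4\rho},
\end{equation}
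then $\mc{W}_\mu=\{\bx\in\Omega_\beta:h(\bpi(\bx))+c_\mu\geq V(\bx)/\mu\}$ is forward invariant.
\end{theorem}

It is suggested in \cite{Cohen24} that \eqref{eq:gain} be met by decreasing $\alpha$ and $\varepsilon$. This changes $\bkappa$, however, and $V$ need not survive the change. Our running example illustrates the difficulty.

\begin{example}\label{ex:intro}
Consider a vehicle with position $\by$, velocity $\bv$, and a fixed velocity loop of bandwidth $\omega>0$:
\begin{equation}\label{eq:vehicle}
\dot{\by}=\bv,\qquad \ddot{\bv}=-2\omega\dot{\bv}-2\omega^2(\bv-\bkappa).
\end{equation}
Its ROM is a single integrator. In one dimension, take $h=1-y^2$. The controller $\kappa=-k_0y$ with $k_0=\frac\alpha2+\frac2\varepsilon+\frac2\sigma$ satisfies \eqref{eq:issf}. The closed loop has characteristic polynomial $s^3+2\omega s^2+2\omega^2s+2\omega^2k_0$, which has roots in the open right half-plane when $k_0>2\omega$. Hence, for every $\varepsilon\leq1/\omega$, almost all trajectories leave the safe set.
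\end{example}

We therefore describe the tracker over a whole family of commands. Our goal is to find all states that some choice of commands keeps safe, given only this description.

\section{Reduced-Order Models with Commands}\label{sec:rom}
Let the reduced-order controller $\bkappa(\by,\br)$ and the locally Lipschitz interface $\bu=\bk(\bx,\br)$ depend on a \emph{command} $\br\in\mc{R}\subseteq\R^p$. Safety is specified by a differentiable output $\bz=\bzeta(\by)\in\R^p$ and a nonempty, open, convex obstacle $\mc{O}\neq\R^p$:
\begin{equation*}
\mc{C}\coloneqq\{\bx\in\R^N:\bzeta(\bpi(\bx))\notin\mc{O}\}.
\end{equation*}
Any constraint $h(\by)\geq0$, convex or not, has this form with $p=1$, $z=h(\by)$, and $\mc{O}=(-\infty,0)$. We assume that perfect tracking would produce $\dot{\bz}=-\alpha\bz+\br$, or a motion at least as safe, and we bound the deviation from it.

\begin{definition}\label{def:sim}
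Let $\mc{X}\subseteq\R^N$ be forward invariant under every constant command. A function $W:\mc{X}\times\mc{R}\to\R_{\geq0}$ is a \emph{command simulation function} with constants $\alpha,\nu\geq0$, $\lambda>0$, and $\gamma>1$ if, along every trajectory in $\mc{X}$ with a constant command $\br$:
\begin{align}
\bn\cdot(\dot{\bz}+\alpha\bz-\br)&\geq-W(\bx,\br)-\nu,\quad\forall\bn\in\mc{N},\label{eq:D1}\\
W(\bx(t),\br)&\leq e^{-\lambda t}W(\bx(0),\br),\label{eq:D2}
\end{align}
and if, for all $\bx\in\mc{X}$ and $\br,\br'\in\mc{R}$:
\begin{equation}\label{eq:D3}
W(\bx,\br')\leq W(\bx,\br)+\gamma\|\br'-\br\|.
\end{equation}
It is \emph{two-sided} if \eqref{eq:D1} holds for all unit vectors $\bn$.
\end{definition}

Here $W$ bounds the transient error, $\nu$ bounds the persistent error, and $\gamma$ measures the cost of changing the command. A Lipschitz constant that is at most one can be replaced by any $\gamma>1$. The next lemma shows that the definition covers Assumption~\ref{as:source}, with no restriction on the ROM.

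\begin{lemma}\label{lem:embed}
Let Assumption~\ref{as:source} hold and let $c\in\R$. Take $z=h(\by)$, $\mc{O}=(-\infty,-c)$, $\mc{R}=\{0\}$, and $\mc{X}=\Omega_\beta$. Then:
\begin{equation}\label{eq:Wnu}
W=\frac{\varepsilon}{4\rho}\Big(V-\frac{\iota}{\lambda}\Big)_+,\qquad
\nu=\frac{\sigma\delta^2}{4}+\frac{\varepsilon\iota}{4\rho\lambda}
\end{equation}
define a command simulation function with the same $\alpha$ and $\lambda$, and any $\gamma>1$.
\end{lemma}
\begin{proof}
The Comparison Lemma \cite[Lemma~3.4]{Khalil} gives $V(t)-\iota/\lambda\leq e^{-\lambda t}(V(0)-\iota/\lambda)$ while the state is in $\mc{D}$. Since $\Omega_\beta$ is a closed subset of the open set $\mc{D}$ and $\beta>\iota/\lambda$, this proves both the invariance of $\Omega_\beta$ and \eqref{eq:D2}. Completing squares in \eqref{eq:issf}, as in \cite{Cohen24}, gives:
\begin{equation*}
\dot h\geq-\alpha h-\tfrac{\varepsilon}{4}\|\bv-\bkappa\|^2-\tfrac{\sigma}{4}\delta^2\geq-\alpha h-W-\nu .
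\end{equation*}
This is \eqref{eq:D1}, because $\mc{N}=\{1\}$. Finally, \eqref{eq:D3} is trivial.
\end{proof}

A scalar command can also serve as an adjustable margin, as in \cite{Compton24}. Suppose that $L_{\bff}h+L_{\bg}h\,\bkappa(\by,r)\geq-\alpha h+r$, $\|L_{\bg}h\|\leq C$, and $\bd=\mathbf{0}$. Let $U(\bx,r)\geq\|\bv-\bkappa\|$ be Lipschitz in $r$, uniformly in $\bx$, and satisfy $\dot U\leq-\lambda U+\iota$ for constant $r$. Then $W=C(U-\iota/\lambda)_+$ satisfies Definition~\ref{def:sim} with $\nu=C\iota/\lambda$. For velocity commands, $W$ does not depend on the obstacle or on the safety filter at all.

\begin{example}\label{ex:W}
In \eqref{eq:vehicle}, take $\bkappa=\br$ and $\bz=\by$. Put $\be_1=\bv-\br$ and $\be_2=\be_1+\dot{\bv}/\omega$. For constant $\br$, we have $\dot{\be}_1=\omega(\be_2-\be_1)$ and $\dot{\be}_2=-\omega(\be_1+\be_2)$. Therefore $W=(\|\be_1\|^2+\|\be_2\|^2)^{1/2}$ is a two-sided command simulation function with $\alpha=\nu=0$, $\lambda=\omega$, and $\gamma=\sqrt2$.
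\end{example}

The effects of a constant command and of a decaying error on the output are described, respectively, by:
\begin{equation*}
a(t)\coloneqq\int_0^te^{-\alpha s}ds,\qquad b(t)\coloneqq\int_0^te^{-\alpha(t-s)}e^{-\lambda s}ds.
\end{equation*}
Since $a$ is strictly increasing, it can be used as a time variable.

\begin{lemma}\label{lem:tau}
The function $b$ is strictly concave in the variable $a$. The ratio $\chi\coloneqq a/b$ is smooth on $[0,\infty)$ and increases strictly from $1$ to $\infty$. Hence there is a unique \emph{dead time} $\tau>0$ with:
\begin{equation}\label{eq:tau}
a(\tau)=\gamma\,b(\tau).
\end{equation}
The function $D\coloneqq a-\gamma b$ is convex in $a$ and has $\dot D(\tau)>0$. Its positive part $D_+$ is nondecreasing and vanishes exactly on $[0,\tau]$.
\end{lemma}
\begin{proof}
We have $\dot a=e^{-\alpha t}$ and $\dot b=e^{-\alpha t}-\lambda b$, so:
\begin{equation*}
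\frac{db}{da}=1-\lambda\int_0^te^{(\alpha-\lambda)s}ds .
\end{equation*}
This decreases strictly from $1$. Since $a(0)=b(0)=0$, the positive ratio $b/a$ also decreases strictly from $1$. It tends to zero, because $b$ is bounded and $a=t$ when $\alpha=0$, while $b\to0$ when $\alpha>0$. The ratio $\chi$ is smooth at zero because $a$ and $b$ are analytic with simple zeros there. The remaining claims hold because $D$ is strictly convex in $a$ and vanishes at $t=0$ and $t=\tau$.
\end{proof}

Given an output $\bz$, a command $\br$, and an error bound $w\geq0$, define a predicted center and radius, and the clearance in a direction $\bn\in\mc{N}$:
\begin{align*}
\hat{\bz}(t)&\coloneqq e^{-\alpha t}\bz+a(t)\br=\bz+a(t)(\br-\alpha\bz),\\
R(t)&\coloneqq w\,b(t)+\nu\,a(t),\\
\ell_{\bn}(t;\bz,\br,w)&\coloneqq\bn\cdot\hat{\bz}(t)-R(t)-s_{\mc{O}}(\bn).
\end{align*}
In the variable $a$, the center is affine, the radius is concave, and the clearance is convex.

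\begin{lemma}\label{lem:prop}
Let $\bx(0)\in\mc{X}$ and $W(\bx(0),\br)\leq w$, and hold the command $\br$ on $[0,t]$. Then, for all $\bn\in\mc{N}$ and $s\geq0$:
\begin{equation}\label{eq:prop}
\ell_{\bn}(s;\bz(t),\br,we^{-\lambda t})\geq\ell_{\bn}(t+s;\bz(0),\br,w).
\end{equation}
If $W$ is two-sided, then also $\bz(t)\in\Ball(\hat{\bz}(t),R(t))$, where the prediction starts from $(\bz(0),\br,w)$.
\end{lemma}
\begin{proof}
The function $\xi=\bn\cdot\hat{\bz}-R$ solves:
\begin{equation*}
\dot\xi=-\alpha\xi+\bn\cdot\br-we^{-\lambda t}-\nu,\qquad\xi(0)=\bn\cdot\bz(0).
\end{equation*}
By \eqref{eq:D1}, \eqref{eq:D2}, and comparison, $\bn\cdot\bz(t)\geq\xi(t)$. If this holds for all unit $\bn$, it is the stated inclusion. The left side of \eqref{eq:prop} minus the right side equals $e^{-\alpha s}(\bn\cdot\bz(t)-\xi(t))$, which is nonnegative.
\end{proof}

\section{Safety-Critical Control with ROMs}\label{sec:safety}
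We treat two cases, and in each we define the \emph{headroom} $H$ of a command:
\begin{itemize}
\item[(A)] $\mc{R}=\R^p$ and $\mc{O}$ is any obstacle as in Section~\ref{sec:rom}. Here $H(\br)\coloneqq\infty$.
\item[(B)] $p=1$, $\mc{O}=(-\infty,o)$, and $\mc{R}=[\underline r,\bar r]$, possibly a single point. Here $H(r)\coloneqq\bar r-r$.
\end{itemize}
For a hold time $\Delta\geq0$, define the barrier function:
\begin{equation}\label{eq:B}
\begin{aligned}
B_\Delta(\bz,\br,w)\coloneqq\inf_{t\geq0}\big\{&\sd(\hat{\bz}(t))-R(t)\\
&+H(\br)\,D_+((t-\Delta)_+)\big\}.
\end{aligned}
\end{equation}
In case (A), this reduces to:
\begin{equation*}
B_\Delta(\bz,\br,w)=\min_{0\leq t\leq\tau+\Delta}\big\{\sd(\hat{\bz}(t))-R(t)\big\}.
\end{equation*}
The admissible commands form the closed set:
\begin{equation*}
\begin{aligned}
\mc{A}_\Delta(\bz,\br,w)\coloneqq\{&\br'\in\mc{R}:\\
&B_\Delta(\bz,\br',w+\gamma\|\br'-\br\|)\geq0\}.
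\end{aligned}
\end{equation*}

The safety filter stores the current command $\br$ and a scalar $w$. It acts at arbitrary times $0=t_0<t_1<\cdots$ with $t_i\to\infty$. At time $t_i$, it picks any:
\begin{equation}\label{eq:filter}
\br'\in\mc{A}_{t_{i+1}-t_i}(\bz(t_i),\br,w),
\end{equation}
for instance one nearest to a desired command. It then replaces $(\br,w)$ by $(\br',w+\gamma\|\br'-\br\|)$. Between updates, $\br$ is held and $\dot w=-\lambda w$. The filter measures only $\bz$ and never evaluates $W$ or $\bk$.

Fix the constants $\alpha,\nu,\lambda,\gamma$. A FOM with its interface and initial state $\bx_0$ is \emph{consistent} with $(\bz,\br,w)$ if it has a command simulation function with these constants, $\bx_0\in\mc{X}$, its initial output is $\bz$, and $W(\bx_0,\br)\leq w$. A \emph{command signal} is any measurable, locally bounded function from $[0,\infty)$ to $\mc{R}$. We can now state our main result.

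\begin{theorem}\label{thm:main}
In case (A) or (B), let $\bz\in\R^p$, $\br\in\mc{R}$, and $w\geq0$.
\begin{itemize}
\item[(i)] Suppose that $B_0(\bz,\br,w)\geq0$. For every consistent FOM, all update times, and all selections in \eqref{eq:filter}, the filter remains feasible and $B_0(\bz(t),\br(t),w(t))\geq0$ for all $t$. In particular, $\bx(t)\in\mc{C}$ for all $t$.
\item[(ii)] Suppose that $B_0(\bz,\br,w)<0$. There are a consistent FOM and a time $T$ such that $\bz(T)\in\mc{O}$ for every command signal.
\item[(iii)] Suppose that $\Delta>0$ and $\br'\in\mc{R}\setminus\mc{A}_\Delta(\bz,\br,w)$. There are a consistent FOM and a time $T$ such that $\bz(T)\in\mc{O}$ for every command signal that equals $\br'$ on $[0,\Delta)$.
\end{itemize}
In (ii) and (iii), the ROM is a single integrator, and $W$ is two-sided and, if $w>0$, smooth.
\end{theorem}

No relation between $\alpha$ and $\lambda$ is required, and the constraint itself is satisfied, without inflation. Parts (i) and (ii) show that $\{B_0\geq0\}$ is the maximal set that the constants can certify. Since this set does not depend on the update times, sampling does not shrink it. In (ii), the FOM is chosen before the command signal, so even a controller that knows the model and its full state must fail. Part (iii) shows that a filter that knows only $(\bz,\br,w)$ and the constants cannot accept any further command.

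\begin{proof}
\emph{Step 1: One direction suffices.} We claim that $B_\Delta(\bz,\br,w)\geq0$ if and only if some $\bn\in\mc{N}$ satisfies:
\begin{equation}\label{eq:sep}
\ell_{\bn}(t;\bz,\br,w)+H(\br)D_+((t-\Delta)_+)\geq0,\quad\forall t\geq0.
\end{equation}
In case (B), this is the definition, since $\mc{N}=\{1\}$ and $\sd(z)=z-o$. In case (A), $B_\Delta\geq0$ means that $\mc{O}$ misses the tube:
\begin{equation*}
\mc{T}=\bigcup_{0\leq t\leq\tau+\Delta}\Ball(\hat{\bz}(t),R(t)).
\end{equation*}
As functions of $a$, the center is affine and the radius is concave. The pairs $(\bz',a)$ with $\|\bz'-\hat{\bz}\|\leq R$ and $0\leq a\leq a(\tau+\Delta)$ therefore form a convex set, and so does its projection $\mc{T}$. If $\mc{T}$ misses $\mc{O}$, the separation theorem gives a unit vector $\bn$ with $\bn\cdot\bz'\geq s_{\mc{O}}(\bn)$ on $\mc{T}$. This is \eqref{eq:sep}. The converse holds because $\mc{O}$ is open.

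\emph{Step 2: An escape command.} Let $B_0(\bz,\br,w)\geq0$, choose $\bn$ as in \eqref{eq:sep}, and write $\ell(t)=\ell_{\bn}(t;\bz,\br,w)$. Then $\ell\geq0$ on $[0,\tau]$. Define:
\begin{equation}\label{eq:escape}
j\coloneqq\min\Big\{H(\br),\Big(-\frac{\dot\ell(\tau)}{\dot D(\tau)}\Big)_+\Big\},\qquad\br^+\coloneqq\br+j\bn .
\end{equation}
We have $\br^+\in\mc{R}$ and:
\begin{equation*}
\ell_{\bn}(t;\bz,\br^+,w+\gamma j)=\ell(t)+jD(t).
\end{equation*}
This function is convex in $a$ and takes the value $\ell(\tau)\geq0$ at $t=\tau$. We show that it is nonnegative for all $t\geq0$ by considering its slope at $\tau$.

If the slope is zero, then $\tau$ is a global minimizer. If the slope is positive, then $j=0$, so the function is nonnegative on $[0,\tau]$ and increasing afterwards. If the slope is negative, then $j=H(\br)<\infty$. The function is then at least $\ell(\tau)$ on $[0,\tau]$, and on $[\tau,\infty)$ it equals $\ell+H(\br)D_+$, which is nonnegative by \eqref{eq:sep}.

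By Step~1, $\br^+\in\mc{A}_\Delta(\bz,\br,w)$ for every $\Delta$. By Lemma~\ref{lem:prop}, holding $\br^+$ forever keeps every consistent FOM in $\mc{C}$.

\emph{Step 3: Proof of (i).} Conditions \eqref{eq:D2} and \eqref{eq:D3} imply that the filter maintains $W(\bx(t),\br(t))\leq w(t)$. Suppose that $B_0\geq0$ just before an update, and shift that update to time zero. The filter is feasible by Step~2. Let $\Delta$ be the hold time, let $(\br',w')$ be the updated pair, and choose $\bn$ satisfying \eqref{eq:sep} for $(\bz(0),\br',w')$. For $t\in[0,\Delta]$ and $s\geq0$, Lemma~\ref{lem:prop} and the monotonicity of $D_+$ give:
\begin{equation*}
\begin{aligned}
&\ell_{\bn}(s;\bz(t),\br',w'e^{-\lambda t})+H(\br')D_+(s)\\
&\geq\ell_{\bn}(t+s;\bz(0),\br',w')+H(\br')D_+((t+s-\Delta)_+)\\
&\geq0 .
\end{aligned}
\end{equation*}
By Step~1, $B_0\geq0$ on the whole hold interval, including its end. Induction over the updates proves that $B_0\geq0$ for all time. The term $t=0$ in \eqref{eq:B} then gives $\bz\notin\mc{O}$.

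\emph{Step 4: A family of consistent FOMs.} Take $\theta\in(0,1)$, $K\geq\lambda/(1-\theta)$, a vector $\bmm\in\R^p$ with $\|\bmm\|\leq1$, and a Lipschitz function $\bA:\R\to\R^{p\times p}$ with $\|\bA\|\leq\theta\gamma$. Put $\eta=(1-\theta)w/\gamma$. Consider the FOM with state $\bx=(\by,\bq,\be,\hat w,\xi)\in\R^{3p+2}$, whose input $\bu$ is the command:
\begin{equation}\label{eq:adv}
\begin{aligned}
\dot{\by}&=-\alpha\by+\bq+\be+\theta\nu\bmm,\\
\dot{\bq}&=K(\bu-\bq),\\
\dot{\be}&=-\lambda\be+K\bA(\xi)(\bu-\bq),\\
\dot{\hat w}&=-\lambda\hat w+\theta\gamma KE(\bx,\bu),\qquad\dot\xi=1,
\end{aligned}
\end{equation}
where $E(\bx,\bu)=(\|\bu-\bq\|^2+\eta^2e^{-2K\xi})^{1/2}$. Its output is $\by$. Its ROM is $\dot{\by}=\bv+\bd$ with $\bv=-\alpha\by+\bq+\be$ and $\bd=\theta\nu\bmm$, and $\bkappa(\by,\bu)=\bu-\alpha\by$. Define:
\begin{equation*}
\mc{X}=\{\bx:\|\be\|\leq\hat w\},\qquad W(\bx,\bu)=\hat w+\gamma E(\bx,\bu).
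\end{equation*}
The set $\mc{X}$ is invariant by variation of constants, since $\|\bA(\xi)(\bu-\bq)\|\leq\theta\gamma E$. On $\mc{X}$, we have $\|\bv-\bkappa\|\leq\|\be\|+\|\bu-\bq\|\leq W$, which gives the two-sided form of \eqref{eq:D1}. For constant $\bu$, we have $\dot E=-KE$ and hence:
\begin{equation*}
\dot W=-\lambda\hat w-(1-\theta)\gamma KE\leq-\lambda W,
\end{equation*}
which gives \eqref{eq:D2}. Condition \eqref{eq:D3} holds because $E$ is $1$-Lipschitz in $\bu$. The initial state $\bx_0=(\bz,\br,\theta w\bmm,\theta w,0)$ lies in $\mc{X}$ and has $W(\bx_0,\br)=w$. Thus \eqref{eq:adv} is consistent with $(\bz,\br,w)$, and $W$ is smooth if $w>0$. Since $\dot{\be}=-\lambda\be+\bA\dot{\bq}$, variation of constants gives, for every command signal:
\begin{equation}\label{eq:yT}
\begin{aligned}
\by(T)={}&e^{-\alpha T}\bz+a(T)\br+\theta\big(wb(T)+\nu a(T)\big)\bmm\\
&+\int_0^T\big[a(T-s)\bI+b(T-s)\bA(s)\big]\dot{\bq}(s)\,ds .
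\end{aligned}
\end{equation}

\emph{Step 5: Proof of (ii) and (iii).} We treat both parts together by setting $\Delta=0$ and $\br'=\br$ in (ii). Let $\hat{\bz}'$ and $R'$ be the predictions from $(\bz,\br',w+\gamma\|\br'-\br\|)$. By hypothesis, the expression in \eqref{eq:B} for this triple is negative at some time $T$. By continuity, we may take $T>0$, and in case (A) also $T<\tau+\Delta$. Put $L=(T-\Delta)_+$.

In case (A), we have $\chi(L)<\gamma$, and $\Ball(\hat{\bz}'(T),R'(T))$ meets the open set $\mc{O}$. We can therefore choose $\bmm$, and then $\theta$ close to one, so that:
\begin{equation}\label{eq:choiceA}
\theta\gamma\geq\chi(L),\qquad\hat{\bz}'(T)+\theta R'(T)\bmm\in\mc{O}.
\end{equation}
In case (B), take $\bmm=-1$ and $\theta$ so close to one that:
\begin{equation}\label{eq:choiceB}
\hat z'(T)-\theta R'(T)+H(r')\big(a(L)-\theta\gamma b(L)\big)_+<o .
\end{equation}

Next we choose $\bA$. If $\Delta<T$, set:
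\begin{equation*}
\bA(s)=-\min\Big\{1,\frac{\theta\gamma}{\chi(L)}\Big\}\chi(T-s)\,\bI,\quad s\in[\Delta,T].
\end{equation*}
If $\Delta>0$, set $\bA(0)=\theta\gamma\,\bmm(\br'-\br)^\top/\|\br'-\br\|$, or $\bA(0)=\mathbf{0}$ when $\br'=\br$. These values have norm at most $\theta\gamma$, because $\chi$ is increasing. Extend $\bA$ to $\R$ by linear interpolation and constants. The extension is Lipschitz, obeys the same bound, and does not depend on $K$.

Split the integral in \eqref{eq:yT} at $\min\{\Delta,T\}$. On the first part, $\dot{\bq}(s)=Ke^{-Ks}(\br'-\br)$. As $K\to\infty$, this part tends to:
\begin{equation*}
a(T)(\br'-\br)+\theta\gamma\,b(T)\|\br'-\br\|\bmm .
\end{equation*}
This also holds when $\Delta=0$, as both quantities then vanish. Consequently, the terms of \eqref{eq:yT} other than the second part of the integral tend to $\hat{\bz}'(T)+\theta R'(T)\bmm$. They do not depend on the commands after time $\Delta$.

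The second part is present only if $\Delta<T$. Since $b\chi=a$, it equals:
\begin{equation}\label{eq:second}
\Big(1-\frac{\theta\gamma}{\chi(L)}\Big)_+\int_\Delta^Ta(T-s)\dot{\bq}(s)\,ds .
\end{equation}
In case (A), this vanishes by \eqref{eq:choiceA}. In case (B), $q$ is a weighted average of $r$ and past commands, so $q\leq\bar r$. Integration by parts gives:
\begin{equation*}
\begin{aligned}
\int_\Delta^Ta(T-s)\dot q(s)\,ds&=\int_\Delta^Te^{-\alpha(T-s)}\big(q(s)-q(\Delta)\big)ds\\
&\leq a(L)\big(\bar r-q(\Delta)\big).
\end{aligned}
\end{equation*}
Hence \eqref{eq:second} is at most $(a(L)-\theta\gamma b(L))_+(\bar r-q(\Delta))$, where $q(\Delta)=r'+e^{-K\Delta}(r-r')$ tends to $r'$.

In both cases, \eqref{eq:choiceA} or \eqref{eq:choiceB} shows that one sufficiently large $K$ gives $\by(T)\in\mc{O}$ for all the command signals in question.
\end{proof}

\begin{remark}
The filter needs an initial bound on $W$, exact measurements of $\bz$, and constants that are valid for all commands in $\mc{R}$. A particular FOM may be safe on a larger set than $\{B_0\geq0\}$, but this cannot be deduced from the constants. The set $\mc{A}_\Delta$ need not be convex, although \eqref{eq:escape} always supplies one of its elements when $B_0\geq0$. We make no claim about progress toward a goal.
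\end{remark}

We now return to the hypotheses of Theorem~\ref{thm:source}. With $W$ and $\nu$ as in \eqref{eq:Wnu}, put $c^\star\coloneqq\nu/\alpha$ and define, for $c\in\R$:
\begin{align*}
\Phi_c(w)&\coloneqq\int_0^\infty e^{\alpha s}\big(we^{-\lambda s}+\nu-\alpha c\big)_+ds,\\
\mc{S}^\star_c&\coloneqq\{\bx\in\Omega_\beta:h(\bpi(\bx))+c\geq\Phi_c(W(\bx))\}.
\end{align*}
The margin $\Phi_c$ is finite if $c>c^\star$ and infinite if $c<c^\star$. If $\lambda>\alpha$, then $\Phi_{c^\star}(w)=w/(\lambda-\alpha)$. With $w_c=\alpha c-\nu>0$, it vanishes for $w\leq w_c$, and for $w>w_c$ and $\lambda\neq\alpha$ it equals:
\begin{equation*}
\frac{w}{\lambda-\alpha}+\frac{w_c}{\alpha}-\frac{\lambda w_c}{\alpha(\lambda-\alpha)}\Big(\frac{w}{w_c}\Big)^{\alpha/\lambda}.
\end{equation*}

\begin{corollary}\label{cor:fixed}
Let Assumption~\ref{as:source} hold and let $c\in\R$.
\begin{itemize}
\item[(a)] The set $\mc{S}_c^\star$ is forward invariant, and $h\geq-c$ on it. No gain condition is required.
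\item[(b)] If \eqref{eq:gain} holds, then $c_\mu\geq c^\star$ and $\mc{W}_\mu\subseteq\mc{S}^\star_{c_\mu}$. If also $\iota>0$, then $c_\mu>c^\star$, and $\Phi_{c_\mu}(W)<V/\mu$ wherever $V>0$.
\item[(c)] Let $h_0\in\R$ and $V_0\in[0,\beta]$ satisfy $h_0+c<\Phi_c(w_0)$, where $w_0=\frac{\varepsilon}{4\rho}(V_0-\iota/\lambda)_+$. Then some system satisfying Assumption~\ref{as:source} with the same constants has a trajectory that starts with $(h,V)=(h_0,V_0)$ and reaches $h<-c$.
\end{itemize}
\end{corollary}

Thus $c^\star$ is the infimum of the inflations that Assumption~\ref{as:source} can guarantee. The contribution of $\iota$ to it is $\varepsilon\iota/(4\rho\alpha\lambda)$. The best contribution available from Theorem~\ref{thm:source} is $\varepsilon\iota/(4\rho\alpha(\lambda-\alpha))$, which diverges as $\alpha$ approaches $\lambda$ when $\iota>0$. Part (a) is close in spirit to the nonlinear margins of \cite{Bousias26}. Part (c) shows that no certificate of any form does better with the same information.

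\begin{proof}
(a) By Lemma~\ref{lem:embed}, we are in case (B) with $o=-c$ and $H=0$. Direct computation gives:
\begin{equation}\label{eq:ellfixed}
e^{\alpha t}\ell_1(t;h,0,w)=h+c-\int_0^te^{\alpha s}\big(we^{-\lambda s}+\nu-\alpha c\big)ds .
\end{equation}
The factor in parentheses is nonincreasing in $s$. Hence $B_0(h,0,w)\geq0$ if and only if $h+c\geq\Phi_c(w)$. Apply Theorem~\ref{thm:main}(i) with $w(0)=W(\bx_0)$. Invariance follows because $W(\bx(t))\leq w(t)$ and $\Phi_c$ is nondecreasing. The bound on $h$ follows from $\Phi_c\geq0$.

(b) Condition \eqref{eq:gain} implies $\lambda>\alpha$ and $\frac1\mu\geq\frac{\varepsilon}{4\rho(\lambda-\alpha)}>\frac{\varepsilon}{4\rho\lambda}$. Therefore:
\begin{gather*}
c_\mu-c^\star=\frac{\iota}{\alpha}\Big(\frac1\mu-\frac{\varepsilon}{4\rho\lambda}\Big)\geq0,\\
\Phi_{c_\mu}(W)\leq\frac{W}{\lambda-\alpha}\leq\frac{(V-\iota/\lambda)_+}{\mu}\leq\frac{V}{\mu}.
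\end{gather*}
The first inequality is strict if $\iota>0$, and the last is strict if also $V>0$.

(c) Let $\eta>0$, $\varrho=\sigma\delta/2+\eta$, and $\bar e=\sqrt{\iota/(\rho\lambda)}$. Take $\bx=\by\in\R^2$, $h=\varrho y_1$, $\kappa=0$, $\bg=(\varepsilon y_2/(2\varrho),0)^\top$, and the locally Lipschitz drift:
\begin{align*}
f_1&=\frac1\varrho\Big(-\alpha h+\frac{\varepsilon y_2^2}{4}+\frac{\varrho^2}{\sigma}+\eta\Big),\\
f_2&=\frac\lambda2\begin{cases}\bar e-y_2,&y_2\leq\bar e,\\(\bar e^2-y_2^2)/y_2,&y_2>\bar e.\end{cases}
\end{align*}
Then \eqref{eq:issf} holds with slack $\eta$. Let the closed-loop FOM be \eqref{eq:rom} with $v=\psi(\bx)=-y_2$ and $\bd=(-\delta,0)^\top$, and let $V=\rho y_2^2$. We have $\dot V\leq-\lambda V+\iota$ everywhere, with equality when $y_2\geq\bar e$. Thus Assumption~\ref{as:source} holds, and:
\begin{equation*}
\dot h=-\alpha h-\frac{\varepsilon}{4\rho}V-\frac{\sigma\delta^2}{4}+\eta',\qquad\eta'=\eta+\frac{\eta^2}{\sigma}.
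\end{equation*}
Start at $\by=(h_0/\varrho,\sqrt{V_0/\rho})$.

If $V_0\geq\iota/\lambda$, then $y_2\geq\bar e$ for all time, so $h(t)+c=\ell_1(t;h_0,0,w_0)+\eta'a(t)$. By \eqref{eq:ellfixed}, the first term is negative at some time that does not depend on $\eta$. Taking $\eta$ small proves the claim.

If $V_0<\iota/\lambda$, then $w_0=0$, and the hypothesis means that $h_0<-c$ or $c<c^\star$. In the first case there is nothing to prove. In the second, $V\to\iota/\lambda$, so $h\to-c^\star+\eta'/\alpha$. This limit is below $-c$ for small $\eta$.
\end{proof}

\begin{example}\label{ex:numbers}
We continue Example~\ref{ex:W}. For $\alpha=0$, equation \eqref{eq:tau} reads $\lambda\tau=\gamma(1-e^{-\lambda\tau})$, so $\tau\approx0.738/\omega$. Suppose that the vehicle cruises with a settled tracker, so that $w=0$. By Theorem~\ref{thm:main}, a convex obstacle can be avoided for all trackers with these constants if and only if it misses the segment from $\by$ to $\by+\tau\br$. A head-on approach to a wall at speed $v_0$ therefore requires a distance of exactly $\tau v_0\approx0.738\,v_0/\omega$. The tube for a command to stop requires $\gamma v_0/\lambda\approx1.414\,v_0/\omega$. The escape command \eqref{eq:escape} achieves the shorter distance by reversing at about $2.1v_0$. For motion along a line with a limit on the reverse speed, case (B) gives the exact distance.
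\end{example}

\section{Navigation Among Several Obstacles}\label{sec:many}
The hopping robot in \cite{Cohen24} receives velocity commands and moves among several obstacles. We now show that the test in case (A) remains exact in such a setting, and under a speed limit, provided that there is enough room to maneuver.

\begin{corollary}\label{cor:many}
Let $\alpha=0$, and let $\mc{O}$ be a finite union of nonempty, open, convex sets $\mc{O}_k\neq\R^p$. Given $(\bz,\br,w)$, put:
\begin{equation*}
J\coloneqq\frac{\|\br\|+w+\nu}{1-\gamma e^{-\lambda\tau}}.
\end{equation*}
Suppose that $\Ball(\mathbf{0},2J)\subseteq\mc{R}$ and that the sets $\mc{O}_k$ are pairwise at least $32\gamma J/\lambda$ apart. Then some causal command law keeps all consistent FOMs with two-sided $W$ out of $\mc{O}$ if and only if:
\begin{equation}\label{eq:many}
\Ball\big(\bz+t\br,\,wb(t)+\nu t\big)\cap\mc{O}=\emptyset,\quad\forall t\in[0,\tau].
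\end{equation}
The law can be chosen piecewise constant and to measure only $\bz$.
\end{corollary}

The constants in the two conditions on $J$ have not been optimized. They are used only for sufficiency.

\begin{proof}
If \eqref{eq:many} fails for some $\mc{O}_k$, apply Theorem~\ref{thm:main}(ii) in case (A) to that obstacle and restrict the commands to $\mc{R}$.

Conversely, assume \eqref{eq:many}. Since $1-\gamma e^{-\lambda\tau}=\dot D(\tau)\in(0,1)$, we have $J\geq\|\br\|+w+\nu$. If $J=0$, holding $\br=\mathbf{0}$ keeps the output constant. Otherwise, put $P=8\gamma J/\lambda$ and $\Delta=4\gamma/\lambda$, so that the obstacles are at least $4P$ apart.

If $\bz$ is at distance less than $2P$ from some $\mc{O}_k$, apply the escape command \eqref{eq:escape} of case (A) for that obstacle. Since $\dot\ell(\tau)=\bn\cdot\br-we^{-\lambda\tau}-\nu$, we have $j\leq J$ and $\|\br^+\|\leq2J$. Hold this command until the distance from $\mc{O}_k$ first equals $2P$, or forever if that never happens. During this phase, the output avoids $\mc{O}_k$ by Step~2 and stays at least $2P$ from the other obstacles.

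It remains to keep the output within $2P$ of a point $\bz^\star$ at distance at least $2P$ from $\mc{O}$, reached either initially or at the end of the first phase. Starting at that moment, update with period $\Delta$ using:
\begin{equation*}
\br_i=(\bz^\star-\bz(t_i))/\Delta .
\end{equation*}
Let $w_i$ be the error bound just after update $i$. We claim that:
\begin{equation}\label{eq:hover}
\|\bz(t_i)-\bz^\star\|\leq P,\qquad w_i\,b(\Delta)\leq P/2 .
\end{equation}
For $i=0$, we have $\br_0=\mathbf{0}$ and $w_0\leq w+\gamma\|\br\|+2\gamma J\leq3\gamma J$. The claim then follows from $b\leq1/\lambda$.

Suppose that \eqref{eq:hover} holds for $i$. Over the next period, the predicted center moves along the segment from $\bz(t_i)$ to $\bz^\star$. The radius is at most $w_ib(\Delta)+\nu\Delta\leq P$. By Lemma~\ref{lem:prop}, the output stays within $2P$ of $\bz^\star$ and ends within $P$ of it. Consequently, $\|\br_{i+1}-\br_i\|\leq2P/\Delta$. Using $2\gamma/\Delta=\lambda/2$ and $\lambda b(\Delta)=1-e^{-\lambda\Delta}$, we obtain:
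\begin{equation*}
w_{i+1}b(\Delta)\leq e^{-\lambda\Delta}\frac P2+\big(1-e^{-\lambda\Delta}\big)\frac P2=\frac P2 .
\end{equation*}
This proves \eqref{eq:hover} for all $i$. The commands satisfy $\|\br_i\|\leq P/\Delta=2J$, so they belong to $\mc{R}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For simulation functions that decay exponentially and are Lipschitz in the command, we found the maximal certifiable safe set and the least restrictive sampled filter. The result covers a convex obstacle with unrestricted commands and a scalar constraint with commands in an interval. It contains a form of the theorem of \cite{Cohen24} that needs no gain condition and is optimal under its hypotheses. We have not determined the maximal set for closely spaced obstacles, or for curved obstacles under tight command limits.

\end{document}
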